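# Consistency-Emptiness for L/U Parametric Interval Probabilistic Timed Automata Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric interval probabilistic timed automaton is consistent for a valuation of its timing parameters if its probabilistic zone graph has an implementation. André, Delahaye and Fournier stated that the existence of such a valuation is decidable when each parameter is used only as a lower bound or only as an upper bound (L/U). For the same model, which has no invariants and no diagonal guards, we prove that this problem is EXPTIME-complete. The upper bound comes from a cut-off. With $|L|$ locations, $H$ clocks and constants at most $M$, it suffices to set the upper-bound parameters to $0$ and the lower-bound parameters to $|L|(4M+3)^{2H(H+1)}$. The exponent is optimal up to a constant factor. Our proof is independent of the earlier procedure, which we show can miss consistent valuations. The complexity is unchanged when probability bounds are polynomials in additional parameters. When all timing parameters have the same type, we also compute the set of consistent integer valuations.

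## 1 Introduction

**Motivation.** Probabilistic timed automata [KNSS02] add random branching to timed automata [AD94]. Early in a design, neither delays nor probabilities are known exactly. Unknown delays can be modelled by parameters [AHV93], and unknown probabilities by intervals [JL91]. André, Delahaye and Fournier [ADF20] combined both in *parametric interval probabilistic timed automata* (PIPTAs). Their *consistency-emptiness* problem asks whether some parameter valuation makes the specification implementable.

Unrestricted parameters quickly lead to undecidability: for reachability, two clocks and two integer parameters suffice [TW26]. The usual remedy is the L/U restriction of [HRSV02]. Theorem 3 of [ADF20] states that consistency-emptiness is decidable for L/U-PIPTAs, with no complexity bound and no bound on the valuations. That paper leaves open the treatment of parametric probability bounds, in the style of [DLP16], and the search for subclasses with exact synthesis.

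The closest other work is that of Bozzelli and La Torre [BL09] on L/U automata without probabilities. They prove that emptiness and universality of the set of integer valuations with an accepting run are PSPACE-complete, using a threshold for lower-bound parameters. L/U restrictions have also been studied for timed reachability games [JLR19]. Haase and Katoen [HK24] optimise reachability probabilities in L/U automata with parametric probabilities, but they take the set of valid instantiations as given.

**Contribution.** We work with the model of [ADF20] and its zone-graph characterisation of consistency (see Remark 1). We prove the following for L/U-PIPTAs.

1. If some valuation is consistent, then so is one explicit valuation with polynomially many bits (Theorem 2). Its bit length is optimal up to a constant factor in the worst case (Proposition 3).
2. Consistency-emptiness is EXPTIME-complete when constants are written in binary (Theorem 3).
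3. It remains so when probability bounds are polynomials in additional real parameters (Theorem 4).
4. If all parameters are lower-bound parameters, or all are upper-bound parameters, the set of consistent integer valuations is computable (Theorem 5).

These results cannot be obtained by analysing the procedure of [ADF20]. That procedure, their Equation (1), fixes one support for each probabilistic edge and then solves a universality problem. An implementation, however, may need different supports on different visits to the same edge.

**Example 1.** Take two clocks $x,y$. Two edges lead from $l_0$ to $l_1$, with guards $x=0$ and $x=1$, and both reset $y$. From $l_1$, an unguarded edge leads to $l_2$ or to $l_3$, each with interval $[0,1]$. Each of $l_2$ and $l_3$ has one edge whose only outcome has interval $[\frac12,\frac12]$, so that it cannot be implemented. Its guard is $x=1\wedge y=1$ in $l_2$, and $x=1\wedge y=0$ in $l_3$.

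The zone graph is consistent: go to $l_3$ when $x-y=0$, and to $l_2$ when $x-y=1$. Yet each fixed support $\{l_2\}$, $\{l_3\}$, $\{l_2,l_3\}$ lets some run fire an edge that cannot be implemented. Equation (1) of [ADF20] therefore wrongly reports emptiness.

Consistency is thus a game, and our proof also supplies the missing argument for decidability. The main difficulty is that the player who resolves the intervals sees the edges taken but not the delays. A later guard may reveal that an earlier delay was short.

We first show that the time available along a path is measured by a purely combinatorial count. This step combines greedy packing of intervals with a stretching argument in the spirit of the progressive runs of [AD94]. We then replace an unknown bound on the count by a fairness condition, and recover a bound from a finite-memory strategy. This principle is known from promptness and cost games [KPV09, CL10, FZ14, Boj15], and was used for timed controller synthesis in [CLP20].

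**Outline.** Section 2 recalls the model. Section 3 describes consistency by strategies and settles the case without parameters. Section 4 proves the cut-off, its optimality and its consequences. Section 5 concludes.

## 2 Preliminaries

### 2.1 Clocks, parameters and guards

Let $X$ be a set of $H\ge1$ clocks and $\Gamma$ a finite set of parameters. A *valuation* is a map $v:\Gamma\to\mathbb Q_{\ge0}$.

An *atom* has the form $x\bowtie z$, with $x\in X$, ${\bowtie}\in\{<,\le,\ge,>\}$ and $z\in\mathbb N\cup\Gamma$. It is an *upper atom* if ${\bowtie}\in\{<,\le\}$, and a *lower atom* otherwise. A *guard* is a conjunction of atoms, and $x=c$ abbreviates two atoms. Negative constants are not needed, since such an atom is equivalent to $x\ge0$ or to $x<0$. Numbers are written in binary unless stated otherwise.

### 2.2 Parametric interval probabilistic timed automata

**Definition 1.** A PIPTA $\mathcal P$ over $X$ and $\Gamma$ consists of a finite set $L$ of locations, an initial location $l_0$, and a finite set of edges. An edge has a source location, a guard, and a list of *outcomes*. An outcome $o=(\rho,l')$ consists of a set $\rho\subseteq X$ of clocks to reset and a target location. It carries an interval $[a_o,b_o]\subseteq[0,1]$ with rational endpoints.

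Action labels play no role and are omitted. An IPTA is a PIPTA without parameters, and $v(\mathcal P)$ is the IPTA obtained by substituting $v$. Throughout, $M\ge1$ is an integer bounding the constants in the guards.

**Definition 2.** A PIPTA is *L/U* if $\Gamma$ is partitioned into *lower-bound parameters*, which occur only in lower atoms, and *upper-bound parameters*, which occur only in upper atoms.

**Definition 3.** A *feasible support* of an edge is the support of a probability distribution $\mu$ on its outcomes with $a_o\le\mu(o)\le b_o$ for all $o$. An edge without a feasible support is *inconsistent*.

A *branch* is either a pair $(e,o)$ where $e$ is a consistent edge and $o$ is one of its outcomes, or a pair $(e,(\emptyset,\bot))$ where $e$ is inconsistent. Here $\bot$ is a new location without edges. A *path* is a sequence $\pi=\pi_1\cdots\pi_n$ of consecutive branches starting in $l_0$.

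We call the indices $1,\dots,n$ *steps*, and write $(i,j]=\{i+1,\dots,j\}$. A *timing* is a vector $d\in\mathbb R_{\ge0}^n$, where $d_k$ is the delay before $\pi_k$. For a set $J$ of steps, put $d(J)=\sum_{k\in J}d_k$.

Consider an atom $x\bowtie z$ in the guard of $\pi_j$. Its *window* is $J=(i,j]$, where $i<j$ is the last step that resets $x$, or $0$ if there is none. A timing satisfies the atom under $v$ if $d(J)\bowtie v(z)$, with $v(c)=c$ for constants. The path is *$v$-feasible* if some timing satisfies all its atoms.

### 2.3 Zone graphs and consistency

The *zone graph* of an IPTA is built as for timed automata, with the classical extrapolation at the largest constant. Rational constants are first scaled to integers. Its *symbolic states* are pairs of a location and a zone. An edge leaving the location is *enabled* if its guard meets the zone, and each of its outcomes then determines one successor.

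We use two standard facts about diagonal-free guards [BY04, Bou04].

- A path is feasible if and only if it can be followed from the initial symbolic state, each edge being enabled in turn.
- An extrapolated zone is given by $H(H+1)$ bounds, each in $\{\infty\}\cup(\{<,\le\}\times\{-M,\dots,M\})$. Hence there are at most $|L|(4M+3)^{H(H+1)}$ symbolic states. Successors are computable in polynomial time.

**Definition 4.** An IPTA is *consistent* if there is a set $S$ of symbolic states, containing the initial one, such that every edge enabled in a state of $S$ has a feasible support all of whose outcomes lead into $S$. A valuation $v$ is *consistent* if $v(\mathcal P)$ is.

**Remark 1.** By Lemma 1 of [ADF20], Definition 4 says that the zone graph, viewed as an interval Markov decision process, has an implementation. (Intervals of outcomes with the same successor are added.) This is the characterisation in their Proposition 2, on which their algorithms and their treatment of parameters rely. Their Definition 5, read literally, also requires matching edges whose guards are satisfiable but are never enabled. Clock values would then be irrelevant to consistency. We follow the zone-graph reading throughout.

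## 3 The complexity of consistency for IPTAs

### 3.1 Strategies

The *choices* of a consistent edge are its feasible supports. An inconsistent edge has the single choice $\{(\emptyset,\bot)\}$.

**Definition 5.** A *strategy* $\sigma$ maps each path $\pi$, and each edge $e$ leaving its last location, to a choice $\sigma(\pi,e)$ of $e$. A path is *compatible* with $\sigma$ if each of its outcomes belongs to the choice made by $\sigma$ at that point. The strategy is *safe for $v$* if no compatible $v$-feasible path ends in $\bot$.

**Lemma 1.** *A valuation $v$ is consistent if and only if some strategy is safe for $v$.*

*Proof.* Given $S$ as in Definition 4, let $\sigma$ choose a support leading into $S$ whenever the path leads to a state of $S$ in which the edge is enabled. By induction, compatible feasible paths stay in $S$, where no inconsistent edge is enabled.

Conversely, let $\sigma$ be safe, and let $S$ be the set of symbolic states reached by compatible feasible paths. Let $\pi$ be such a path and let $e$ be enabled after it. Every extension of $\pi$ by a branch of $e$ is feasible. So $e$ is consistent, and all outcomes in $\sigma(\pi,e)$ lead into $S$. ∎

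The monotonicity observed in [HRSV02] carries over.

**Lemma 2.** *In an L/U-PIPTA, increasing lower-bound parameters and decreasing upper-bound parameters preserves consistency.*

*Proof.* The set of feasible paths can only shrink, so a safe strategy stays safe. ∎

### 3.2 Upper and lower bounds

**Theorem 1.** *Consistency of IPTAs is EXPTIME-complete, and hardness holds with two clocks.*

*Proof.* For membership we prune the zone graph, as in [ADF20]. Repeatedly delete a symbolic state in which some enabled edge has no feasible support leading into the remaining states. The IPTA is consistent if and only if the initial state survives. An edge has a feasible support contained in a set $O$ of outcomes exactly when
$$a_o=0\ \text{ for all } o\notin O,\qquad \sum_{o\in O}a_o\le1\le\sum_{o\in O}b_o .$$
So the running time is polynomial in the input and in the number of reachable symbolic states, hence exponential.

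For hardness we use countdown games. Such a game has finitely many moves $(s,p,s')$, where $p$ is a positive integer, and an initial configuration $(s_0,c)$. In configuration $(s,k)$, Player 1 picks a number $p\le k$ that labels a move from $s$. Player 2 then picks a move $(s,p,s')$, and the play continues from $(s',k-p)$. Player 1 wins if and only if the counter reaches $0$. Deciding the winner is EXPTIME-complete [JLS08].

Take the states of the game as locations. For each $s$ and each $p$ labelling a move from $s$, add an edge with guard $x=p\wedge y\le c$. It has one outcome $(\{x\},s')$, with interval $[0,1]$, for each move $(s,p,s')$. In each location, also add an inconsistent edge with guard $x=0\wedge y=c$.

The feasible paths that avoid $\bot$ are exactly the partial plays, and an inconsistent edge is enabled exactly when the counter is $0$. A safe strategy stays safe when its supports are shrunk to singletons. Hence a safe strategy exists if and only if Player 2 wins. ∎

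## 4 Consistency-emptiness and synthesis for L/U-PIPTAs

> **Consistency-emptiness problem**
> INPUT: an L/U-PIPTA $\mathcal P$.
> PROBLEM: decide whether $\mathcal P$ has a consistent valuation.

Fix an L/U-PIPTA $\mathcal P$. For $N\in\mathbb N$, let $v_N$ map the lower-bound parameters to $N$ and the upper-bound parameters to $0$. By Lemma 2, some valuation is consistent if and only if some $v_N$ is. Our task is to bound $N$.

The *base automaton* is obtained from $\mathcal P$ by replacing the upper-bound parameters by $0$ and deleting the atoms that contain a lower-bound parameter. A *base timing* of a path is a timing that satisfies its atoms in the base automaton. We distinguish two kinds of windows.

- A *cap* is the window of an upper atom. It is *null* if the constant of this atom in the base automaton is $0$, and *positive* otherwise.
- A *demand* is the window of an atom containing a lower-bound parameter.

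A $v_N$-feasible path has a base timing in which every demand lasts at least $N$. Conversely, a path is $v_N$-feasible if it has a base timing in which every demand lasts more than $N$.

### 4.1 Measuring time by marks

**Definition 6.** The *marks* of a path $\pi_1\cdots\pi_n$ are computed as follows. For $j=1,\dots,n$, first mark step $j$. Then process the caps of $\pi_j$ in a fixed order:

- a null cap erases all the marks it contains;
- a positive cap erases all the marks it contains except the smallest.

A mark is *free* if it lies in no cap. The *weight* $w(J)$ of an interval $J$ of steps is $\infty$ if $J$ contains a free mark, and is the number of marks in $J$ otherwise.

We also use these notions during the computation. They then refer to the caps processed so far. An erased mark is never restored.

**Example 2.** Consider a path of length $5$ with positive caps $\{1,2\}$ and $\{2,3\}$ and a null cap $\{4\}$. Its marks are $1$, $3$ and $5$, and only $5$ is free. So $w((0,4])=2$ and $w((0,5])=\infty$.

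**Lemma 3.** *At every stage of the computation:*

1. *a null cap contains no mark, and a positive cap contains at most one;*
2. *every unmarked step lies in a null cap, or lies in a common cap with the largest mark below it.*

*Proof.* A newly marked step lies in no earlier cap and comes after all earlier steps, so marking it preserves both properties. Processing a cap $J$ clearly preserves (1).

For (2), note that $J$ is a suffix of the steps seen so far, so steps outside $J$ are unaffected. If $J$ is null, its steps satisfy (2). If $J$ is positive and contains no mark, nothing changes. Otherwise let $m$ be its smallest mark. Steps before $m$ are unaffected. Each step after $m$ now has $m$ as the largest mark below it, and shares $J$ with $m$. ∎

The next lemma says that weight measures the available time. In its second part, one timing serves all intervals at once.

**Lemma 4.** *Let $\pi$ be a path with a base timing $d$.*

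1. *Every interval $J$ of steps satisfies $d(J)\le M(w(J)+1)$.*
2. *For every $N\in\mathbb N$, the path has a base timing $d'$ such that $d'(J)>N$ for all intervals $J$ with $w(J)\ge6N+3$.*

*Proof.* (1) Assume that $w(J)$ is finite. A step $k\in J$ with $d_k>0$ lies in no null cap, so by Lemma 3 there is a largest mark $m\le k$. Group these steps according to $m$. There are at most $w(J)+1$ groups.

Let $k$ be the last step in the group of $m$. If $k=m$, then $m\in J$ is not free, so it lies in a cap. If $k>m$, then $k$ and $m$ share a cap by Lemma 3. In both cases one cap contains the whole group, which therefore lasts at most $M$.

(2) Let $m_1<\dots<m_q$ be the marks, and put $m_0=0$ and $m_{q+1}=|\pi|+1$. For $1\le a\le q$, let
$$I_a=\{k: m_{a-1}<k<m_{a+1}\}.$$
Obtain $d'$ from $d$ by increasing the delay of each mark $m_a$ as follows:

- by $N+1$ if $m_a$ is free;
- by $1/3$ if $m_a$ is not free and $d(I_a)\le1/3$;
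- by $0$ otherwise.

Lower atoms remain satisfied. Suppose that the duration of a cap changes. By Lemma 3, the cap is positive and contains exactly one mark $m_a$, so it is contained in $I_a$. Its new duration is at most $2/3$, whereas its constant is at least $1$. Thus $d'$ is a base timing. Moreover, $d'(I_a)\ge1/3$ for every $a$.

If $J$ contains a free mark, then $d'(J)\ge N+1$. If $J$ contains $6N+3$ consecutive marks $m_a,\dots,m_{a+6N+2}$, then it contains the $3N+1$ pairwise disjoint sets $I_{a+1},I_{a+3},\dots,I_{a+6N+1}$. Hence $d'(J)\ge N+1/3$. ∎

### 4.2 A finite game

We now track weights with a finite monitor that does not depend on $N$.

**Blocks.** After $n$ steps, let $r(x)$ be the last step that reset $x$, or $0$ if there is none. Let $i_1<\dots<i_h$ be the distinct values of $r$, and put $i_{h+1}=n$. The *blocks* are the intervals $(i_a,i_{a+1}]$ for $1\le a\le h$. The last block may be empty. The block of $x$, written $B(x)$, is the one with $i_a=r(x)$.

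Each block has a *status* in the ordered set
$$\textit{void}<\textit{light}<\textit{heavy}<\textit{locked}.$$
Informally, a heavy block is regarded as long enough for any demand, and a locked block is one on which some demand relies.

A *summary* records the total preorder that $r$ induces on the clocks, and the status of each block. There are at most $(4H)^H$ summaries. Initially there is one block, and it is void.

**The monitor.** The monitor reads the branch $\pi_n$, with reset set $\rho$, by four operations.

1. *Delay.* Step $n$ joins the last block, which becomes heavy unless it is locked. The window of an atom on $x$ is now the union of $B(x)$ and all later blocks.
2. *Caps.* The caps are processed in the order of Definition 6. If a block of the cap is locked, the monitor **rejects**. Otherwise all its blocks become void, except that in a positive cap the first non-void block, if there is one, becomes light.
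3. *Demands.* For each demand, the monitor *selects* its first heavy or locked block and makes it locked. If there is no such block, the monitor **rejects**.
4. *Resets.* If $\rho\ne\emptyset$, the clocks of $\rho$ move to a new last block, which is void. A block left without a clock is *absorbed* by the nearest earlier block that still has one, and the result takes the larger status. If there is no such earlier block, it is discarded.

These operations depend only on the summary and the branch.

**The game.** The game $\mathcal G$ is played by Designer and Tester. A position consists of a symbolic state of the base automaton and a summary. Play starts from the initial symbolic state and the initial summary.

In each round, Tester picks an enabled edge, Designer picks one of its choices, and Tester picks an outcome in that choice. The monitor reads the resulting branch. Finally, Designer may *promote* any light blocks to heavy.

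Designer wins at once if no edge is enabled or the monitor rejects. Tester wins at once if a branch to $\bot$ is read without rejection.

For infinite plays we define two events. In a given round, a clock $x$

- *grows* if it is not reset and $B(x)$ absorbs a non-void block;
- is *relieved* if it is reset, or $B(x)$ is a block of a cap processed in that round, or $B(x)$ is heavy or locked at the end of the round.

Designer wins an infinite play if every clock that grows infinitely often is relieved infinitely often. This is a Streett condition with $H$ pairs.

**Lemma 5.** *In every play of $\mathcal G$:*

1. *a block is void if and only if it contains no mark;*
2. *a light block contains no free mark;*
3. *in a round in which $x$ is not relieved, $B(x)$ loses no mark, and it gains a mark if and only if $x$ grows.*

*Proof.* Properties (1) and (2) hold initially. Operation 1 adds a mark to a block that becomes heavy or locked. Operation 2 mirrors Definition 6, and the mark that it keeps lies in a cap. Locking, absorption and promotion clearly preserve both properties.

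For (3), the caps of the round are unions of blocks other than $B(x)$. So $B(x)$ loses no mark and its status does not decrease. It ends the round void or light, so it was not the last block in operation 1. It can therefore gain marks only by absorption, and (1) concludes. ∎

### 4.3 A cut-off result

**Proposition 1.** *If some $v_N$ is consistent, then Designer wins $\mathcal G$.*

*Proof.* Let $\sigma$ be safe for $v_N$, and put $\beta=6N+3$. Designer makes her choices according to $\sigma$. She promotes a light block exactly when it contains at least $\beta$ marks.

Every heavy or locked block then has weight at least $\beta$ at every stage. Indeed, operation 1 puts a free mark in the last block. Processing a cap leaves no heavy or locked block inside the cap, and changes no weight outside it. Only heavy blocks become locked, absorption does not decrease weights, and promoted blocks have at least $\beta$ marks.

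Suppose that a path $\pi$ reaches $\bot$ without rejection. It has a base timing, since it follows the zone graph of the base automaton. Let $J$ be one of its demands, and let $C\subseteq J$ be the block selected for it, as a set of steps at the time of selection. At that time $w(C)\ge\beta$.

Afterwards, the steps of $C$ either lie in a locked block or have been discarded. Every cap is a union of current blocks, and no rejection occurs, so no later cap meets $C$. Hence $w(J)\ge\beta$ in the whole path $\pi$. By Lemma 4(2), $\pi$ is $v_N$-feasible. This contradicts the safety of $\sigma$.

Now suppose that, in an infinite play, some clock $x$ grows infinitely often but is relieved only finitely often. By Lemma 5(3), the number of marks in $B(x)$ tends to infinity, while $B(x)$ eventually ends every round light. This contradicts the promotion rule. ∎

For the converse we use a known result [DJW97, PP06]: a player who wins a Streett game with $H$ pairs on a finite graph has a winning strategy with at most $H!$ memory states. It applies to $\mathcal G$ once the events of each round are recorded in intermediate vertices. The number of pairs of a position and a memory state is then at most
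$$K=|L|\,(4M+3)^{H(H+1)}\,(4H)^H\,H!\,.$$

**Lemma 6.** *If Designer follows a winning strategy with at most $H!$ memory states, then at the end of each round every light block contains at most $K$ marks.*

*Proof.* Suppose that a block $C$ is light at the end of round $n$ and contains more than $K$ marks. Then it contains marks $m<m'$ such that rounds $m$ and $m'$ start with the same position and the same memory state. Call rounds $m,\dots,m'-1$ the *loop*. Tester can repeat the loop forever, and each repetition produces the same events. It therefore suffices to find a clock that grows in the loop and is never relieved in it.

Some clock is not reset in the loop, for instance any clock whose block is $C$ at the end of round $n$. Among the clocks not reset in the loop, choose $x$ whose last reset $i$ before round $m$ is latest.

At the end of the loop, every clock $y$ has $r(y)\le i$ or $r(y)\ge m$. So at that time $B(x)$ contains the mark $m$, and is not void. The summary is the same at the start of the loop. By Lemma 5(1), $B(x)$ therefore contains a mark $m_0<m$ at the start of the loop.

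*No cap of the loop contains $B(x)$.* Otherwise consider the first one. Earlier caps of the loop are disjoint from $B(x)$, so $m_0$ is still marked. The cap contains $m_0$ and ends at a step at least $m$, so it also contains $m$. After it is processed, $m$ is unmarked. This is impossible, because $m$ is a mark at the end of round $n$.

*$B(x)$ is never heavy or locked in the loop.* By the previous paragraph, its status does not decrease during the loop. Suppose that it is heavy or locked at the end of the loop. The block containing $m$ is light at the end of round $n$, so its status is lowered by a cap in some round at least $m'$. This cap contains both $m$ and $m'$, which contradicts Lemma 3(1).

Thus $x$ is never relieved in the loop. Since $B(x)$ gains the mark $m$, Lemma 5(3) shows that $x$ grows in the loop. This contradicts the assumption that the strategy wins. ∎

**Proposition 2.** *If Designer wins $\mathcal G$, then $v_N$ is consistent for every $N>M(HK+2)$.*

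*Proof.* Fix a winning strategy as in Lemma 6. It determines Designer's promotions, so a play that follows it is determined by its path. Let $\sigma$ make the same choices as this strategy while the play is running and the edge is enabled, and arbitrary choices otherwise.

Suppose that a $v_N$-feasible path to $\bot$ is compatible with $\sigma$, and let $d$ be a timing that witnesses feasibility. Then $d$ is a base timing, so each edge of the path is enabled in turn in the base automaton. Since Designer wins, the monitor rejects in some round $n$. We find a demand that lasts at most $M(HK+2)$, which is a contradiction.

Consider a block that is light during operation 3 of a round $j\le n$. Either it was made light by a cap of that round and has one mark, or it is unchanged since the end of the previous round. In both cases it has at most $K$ marks, by Lemma 6, and none of them is free. There are at most $H$ blocks. Applying Lemma 4(1) to the prefix of length $j$ gives
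$$d(I)\le M(HK+1)\tag{$*$}$$
for every interval $I$ that is a union of void and light blocks at that stage.

If the rejection occurs in operation 3, then $(*)$ applies to the rejected demand, and we are done.

Otherwise, a cap $J'$ of round $n$ contains a locked block. That block contains a block $C$ that was selected for a demand $J$ in some round $j<n$. Split $J$ into the part $J_0$ before $C$ and the remainder $J_1$.

Since $C$ was the first heavy or locked block of $J$, the bound $(*)$ applies to $J_0$. The interval $J'$ contains $C$ and ends at $n>j$, so $J_1\subseteq J'$. Therefore
$$d(J)\le d(J_0)+d(J')\le M(HK+1)+M .$$
So $\sigma$ is safe for $v_N$, and Lemma 1 concludes. ∎

**Theorem 2 (cut-off).** *Let $\mathcal P$ be an L/U-PIPTA with location set $L$, $H\ge1$ clocks and guard constants at most $M$, where $M\ge1$. Put*
$$N^*=|L|\,(4M+3)^{2H(H+1)} .$$
*Then $\mathcal P$ has a consistent valuation if and only if $v_{N^*}$ is consistent.*

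*Proof.* By Lemma 2 and Propositions 1 and 2, it suffices to check that $N^*>M(HK+2)$. Put $A=4M+3$. We have
$$(4H)^HH!\le(4H^2)^H\le4^{H^2}\le A^{H^2},\qquad 3MH<A^H .$$
Hence $M(HK+2)\le3MHK<A^H\cdot|L|\,A^{H(H+1)+H^2}=N^*$. ∎

**Theorem 3.** *Consistency-emptiness for L/U-PIPTAs is EXPTIME-complete, and hardness holds with two clocks. The problem is solvable in polynomial time for one clock, and also for any fixed number of clocks if guard constants are written in unary.*

*Proof.* The number $N^*$ has polynomially many bits. Theorem 2 is thus a polynomial-time reduction to consistency of IPTAs. Since every IPTA is an L/U-PIPTA, Theorem 1 gives both bounds.

With one clock, every reachable zone of $v_{N^*}(\mathcal P)$ has the form $x\ge c$ or $x>c$, where $c$ is $0$ or a constant of one of its guards. With $H$ fixed and $M$ in unary, $N^*$ is polynomially bounded. In both cases the zone graph has polynomial size. ∎

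### 4.4 Optimality of the cut-off

The number of clock regions has an exponent linear in $H$, so one might hope for a smaller cut-off. The quadratic exponent is nevertheless necessary, because a strategy can be forced to use a zone as a memory with quadratically many cells.

**Proposition 3.** *For all integers $k,D\ge1$, there is an L/U-PIPTA with one lower-bound parameter $\gamma$, $3k+3$ clocks, $O(k^3D)$ locations and constants at most $(3k+1)D$, whose consistent valuations are exactly those with $\gamma>T$, for some integer $T\ge(D+1)^{k^2}$.*

*Proof.* Put $\Pi=(3k+1)D$. The clocks are $u_0,\dots,u_{3k}$, a clock $z$, and a clock $t$ that is never reset. Call the indices $0,\dots,k$ *rows* and the indices $k+1,\dots,3k$ *columns*.

*Periods.* A period is a chain of probability-one edges. For $q=0,\dots,3k$, edge $q$ resets $u_q$ and has guard
$$qD\le z\le(q+1)D\ \wedge\ u_q=\Pi .$$
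A final edge has guard $z=\Pi$ and resets $z$.

The *phase* $\varphi_q\in[0,D]$ is the value of $z-qD$ when edge $q$ fires. The condition $u_q=\Pi$ says that $\varphi_q$ is the same as in the previous period. When the edge of a column $b$ fires, the clock of a row $a$ has value $(b-a)D+\varphi_b-\varphi_a$.

For a row $a$, a column $b$ and $c\in\{0,\dots,D\}$, we use four variants of a period.

- $\mathsf{init}$ omits all the conditions $u_q=\Pi$.
- $\mathsf{release}(a)$ omits the condition $u_a=\Pi$.
- $\mathsf{bound}(a,b,c)$ adds $u_a\le(b-a)D+c$ to the guard of edge $b$.
- $\mathsf{check}(a,b,c)$ adds an inconsistent edge with the same source as edge $b$. Its guard is that of edge $b$ together with $u_a>(b-a)D+c$.

After any sequence of periods starting with $\mathsf{init}$, the set of possible phase vectors has the form
$$\{\varphi\in[0,D]^{3k+1}:\ \varphi_b-\varphi_a\le C_{ab}\ \text{ for all rows } a\text{ and columns } b\},$$
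with all $C_{ab}\in\{0,\dots,D\}$. Indeed, $\mathsf{init}$ sets all entries to $D$, $\mathsf{bound}$ replaces $C_{ab}$ by $\min(C_{ab},c)$, and $\mathsf{check}$ changes nothing. The period $\mathsf{release}(a)$ sets row $a$ to $D$. Forgetting the old phase $\varphi_a$ creates no new constraint, because $\varphi_a=D$ satisfies all constraints of that row.

The maximum of $\varphi_b-\varphi_a$ on this set is exactly $C_{ab}$. To attain it, take $\varphi_a=0$ and $\varphi_b=C_{ab}$, and give phase $D$ to the other rows and phase $0$ to the other columns. So the inconsistent edge of $\mathsf{check}(a,b,c)$ is enabled if and only if $C_{ab}>c$.

*Cells.* For a row $a$ and $1\le j\le k$, say that cell $(a,j)$ *holds* the digit $\delta\in\{0,\dots,D\}$ if $C_{a,k+j}=\delta$ and $C_{a,2k+j}=D-\delta$. After a row is released, each of its cells can be written once, by two $\mathsf{bound}$ periods.

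To read a cell, use an edge with guard $z=0$ and no resets. It has one outcome, with interval $[0,1]$, for each digit $\delta'$. That outcome stores $\delta'$ in the location and continues with $\mathsf{check}(a,k+j,\delta')$ and $\mathsf{check}(a,2k+j,D-\delta')$.

If the cell holds $\delta$, both inconsistent edges are disabled exactly when $\delta'=\delta$. So for every value of $\gamma$, a safe strategy must choose the singleton support of the correct digit.

*The program.* After $\mathsf{init}$, write $0$ in all cells of rows $1,\dots,k$. View these cells as a counter with $k^2$ digits in base $D+1$, and increment it repeatedly. An increment keeps a carry bit in the location, initially $1$. For $a=1,\dots,k$, it releases row $0$, copies row $a$ to row $0$ cell by cell, releases row $a$, and copies the cells back while adding the carry.

When the counter overflows, go to a location whose only edge is inconsistent and has guard $z=0\wedge t\ge\gamma$. The automaton consists of $O(k^2D)$ periods with $O(k)$ locations each.

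With correct reads there is a single path to the final location. It arrives at a fixed integer time $T\ge(D+1)^{k^2}$, and no inconsistent edge is enabled earlier. The last edge is enabled if and only if $\gamma\le T$. ∎

For $D\ge3k+1$ and $M=(3k+1)D$, this family has $|L|=O(M^2)$ and $T\ge M^{k^2/2}$. Both $\log T$ and $\log N^*$ are then $\Theta(H^2\log M)$.

### 4.5 Parametric probability bounds

We now let the endpoints $a_o,b_o$ be polynomials in additional real parameters $\theta\in[0,1]^p$, which do not occur in guards. Polynomials are given as sums of monomials, with rational coefficients and unary exponents. For each $\theta$, feasible supports and consistency are defined as before.

**Theorem 4.** *For L/U-PIPTAs with such probability bounds, deciding whether some pair $(v,\theta)$ is consistent is EXPTIME-complete.*

*Proof.* Hardness follows from Theorem 3. The proof of Theorem 2 uses the intervals only through their feasible supports, and $N^*$ does not depend on them. So we may fix $v=v_{N^*}$ for all $\theta$ at once.

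Write $a_o^+=\max(a_o,0)$. An edge has a feasible support contained in $O$ exactly when

- $a_o\le0\le b_o$ for all $o\notin O$;
- $a_o^+\le b_o$ for all $o\in O$; and
- $\sum_{o\in O}a_o^+\le1\le\sum_{o\in O}b_o$.

These tests and the condition $\theta\in[0,1]^p$ are determined by the signs of the polynomials
$$\theta_i,\quad1-\theta_i,\quad a_o,\quad b_o,\quad b_o-a_o,\quad1-\sum_{o\in O}a_o,\quad1-\sum_{o\in O}b_o,$$
where $O$ ranges over the sets of outcomes of each edge.

The realisable sign vectors of $s$ polynomials of degree at most $\Delta\ge2$ in $p$ variables can be listed in time $(s\Delta)^{O(p)}$ times a polynomial in the bit length of the coefficients [BPR06, Chapter 13]. Here $s$ is at most exponential, so this takes exponential time. For each sign vector compatible with $\theta\in[0,1]^p$, run the algorithm of Theorem 1. ∎

### 4.6 Exact synthesis for one type of parameter

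We return to constant probability bounds. The next result is an analogue, for consistency, of a result of [BL09]. Its proof applies the method of Valk and Jantzen [VJ85].

**Theorem 5.** *If all parameters of a PIPTA are lower-bound parameters, one can compute the finitely many minimal consistent integer valuations. If all are upper-bound parameters, one can compute the finitely many minimal inconsistent integer valuations. In both cases this gives an exact finite description of the consistent integer valuations.*

*Proof.* Let $U\subseteq\mathbb N^\Gamma$ be the set of consistent valuations in the first case, and of inconsistent valuations in the second. It is upward closed by Lemma 2, and decidable by Theorem 1.

We claim that, given integer values for some parameters, we can compute $c\in\mathbb N$ with the following property: if these values extend to an element of $U$, then giving the value $c$ to all other parameters yields an element of $U$.

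In the first case, substitute the given values and apply Theorem 2.

In the second case, substitute the given values and delete all remaining parametric atoms. Call the resulting IPTA $\mathcal Q$. If $\mathcal Q$ is consistent, so is every extension, and we take $c=0$. Otherwise the algorithm of Theorem 1 deletes the initial state, say at its $\ell$-th deletion. By induction on the order of deletions, every strategy is compatible with a path to $\bot$ that has length at most $\ell$ and is feasible in $\mathcal Q$.

There are finitely many paths of length at most $\ell$. Those feasible in $\mathcal Q$ are all feasible when the remaining parameters take a large enough common value. So we find $c$ by testing $0,1,2,\dots$ in turn. This proves the claim.

Put $c_0=0$. Let $c_{i+1}$ be the maximum of $c_i$ and of the numbers $c$ computed for all partial assignments with values at most $c_i$.

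Let $u$ be minimal in $U$, with coordinates $u_1\le\dots\le u_{|\Gamma|}$ in sorted order. We show by induction that $u_i\le c_i$. Suppose that $u_1,\dots,u_i\le c_i$ but $u_{i+1}>c_{i+1}$. Replacing $u_{i+1},\dots,u_{|\Gamma|}$ by $c_{i+1}$ then gives a strictly smaller element of $U$, a contradiction. All minimal elements therefore lie in $\{0,\dots,c_{|\Gamma|}\}^\Gamma$, which we search exhaustively. ∎

## 5 Conclusion

We showed that consistency-emptiness for L/U-PIPTAs, under the zone-graph semantics, reduces to checking one explicit valuation and is EXPTIME-complete. The size of that valuation is optimal up to a constant factor in the exponent. The same cut-off handles polynomial probability bounds. When all timing parameters have the same type, the consistent integer valuations can be computed exactly.

**Discussion.** Fixing one support per edge, as in [ADF20], remains a sound way to find consistent valuations. Example 1 shows that it is not complete. Proposition 3 shows how much an implementation may have to remember: quadratically many digits in the number of clocks.

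**Future works.** We do not know whether Theorem 5 extends to rational valuations. Diagonal guards are also not covered, since our monitor relies on every cap being a suffix of the steps read so far.
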